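# Nearly tight limits for submodular relaxations in generalized roof duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized roof duality bounds the minimum of a pseudo-boolean function of $n$ variables by the minimum of a submodular relaxation. We study how good this bound can be made when relaxations of any degree and any computational cost are allowed.

For 1-Lipschitz functions with range at most $R$, where $1\le R\le n$ and $n$ is large, the worst-case gap lies between $\Omega(n\sqrt{R/\log 2R})$ and $O(n\sqrt R)$. For functions of degree $m$, with bounds measured from the maximum of the function, bisubmodular relaxations can improve on the best submodular relaxation by a factor of at most $31m^2\sqrt n$. For every fixed $m\ge 8$ divisible by four, a factor $\Omega(n^{1/2-2/m})$ occurs. In both families of examples, a bisubmodular relaxation is exact and labels every variable, while no submodular relaxation labels any.

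**Keywords:** Roof duality, Higher-order, Bisubmodular functions, Persistency, Lower bounds

## 1. Introduction

Let $\mathbf B=\{0,1\}$, and suppose that we wish to minimize $f:\mathbf B^n\to\mathbf R$. Write $\bar x=\mathbf 1-x$. A *submodular relaxation* of $f$ is a function $g:\mathbf B^{2n}\to\mathbf R$ such that

$$
\text{(A) } g(x,\bar x)=f(x),\qquad \text{(B) } g\text{ is submodular},\qquad \text{(C) } g(x,y)=g(\bar y,\bar x).
$$

Its minimum is a lower bound on $f$, and its minimizers may reveal optimal values of some variables. Kahl and Strandmark [8] showed how to attain the best such bound over tractable families of cubic and quartic relaxations. They raised the question of what can be gained from larger families, namely submodular relaxations of higher degree and bisubmodular relaxations.

This paper concerns the limit of that programme. Let $\beta_{\rm sub}(f)$ be the best bound over *all* submodular relaxations, and let $\beta_{\rm bi}(f)$ be the best bound over all bisubmodular ones. Call $f$ *$L$-Lipschitz* if flipping a variable changes it by at most $L$, and call $f_{\max}-f_{\min}$ its *range*. There are two contributions.

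(i) Every 1-Lipschitz function with range at most $R$ has $f_{\min}-\beta_{\rm sub}\le(2\sqrt R+1)n$. For large $n$ and $1\le R\le n$, this is optimal up to a factor $O(\sqrt{\log 2R})$ (Theorems 4 and 12).

(ii) For non-constant functions of degree $m$, the ratio $(f_{\max}-\beta_{\rm sub})/(f_{\max}-\beta_{\rm bi})$ is at most $31m^2\sqrt n$. For fixed $m=8,12,16,\dots$ it can be $\Omega(n^{1/2-2/m})$ (Theorems 6 and 11). With no restriction on the degree, its worst case is $\Theta(n)$.

Both families of examples are solved completely by one bisubmodular relaxation, and no submodular relaxation fixes any of their variables. The iterative algorithm of [8] therefore stops in its first round, whatever family of submodular relaxations it is given.

### 1.1. Related work

Roof duality and its persistency property are due to Hammer, Hansen and Simeone [6]. Kolmogorov [9] introduced submodular and bisubmodular relaxations as generalizations, and showed that the latter correspond exactly to the totally half-integral relaxations. Bisubmodular functions can be minimized in polynomial time [5]. Later work has extended the framework to several labels [13] and applied it to parameterized algorithms [7].

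The closest result is also in [9]. The two bounds coincide for quadratic functions, but a computer search gave a function of four variables with $f_{\min}=\beta_{\rm bi}=0$ and $\beta_{\rm sub}=-3/10$. Disjoint copies of it keep the ratio in (ii) bounded, and we know of no published example where that ratio grows.

Whether a *given* bisubmodular function has a submodular extension is studied in [9] and, through enveloping matroids, in [4]. Failure to extend does not imply a worse bound, because (A) prescribes only the values at the points $(x,\bar x)$.

Several of our tools have precedents. Making a function submodular by adding a concave function of the cardinality is a standard device in work on differences of submodular functions, which goes back to [11]. The telescoping average in Lemma 8 resembles the pinning and correlation rounding arguments of [3,10]. The use of mutually exclusive addresses was suggested by information causality [12].

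### 1.2. A brief example

Let $P=x_1x_2x_3+x_1y_2y_3+y_1x_2y_3+y_1y_2x_3$ and $f(x)=-P(x,\bar x)$. With $|x|=\sum_i x_i$ and $\tau=|x|+|y|-3$, the function $\tau/2-P$ satisfies (A) and (B). On points where no pair $(x_i,y_i)$ equals $(1,1)$, at most one term of $P$ is active. There the function is bisubmodular, with minimum $-3/2$. At $(\mathbf 1,\mathbf 1)$ all four terms are active, so symmetrizing to obtain (C) lowers the value at the origin to $-2$.

This loss can be repaired. The function equal to $f(x)$ when $y=\bar x$, and to $-|\tau|/2$ elsewhere, is a submodular relaxation with minimum $-3/2$. The example shows that bisubmodular relaxations profit from mutually exclusive terms. It also shows that a lower bound must handle relaxations that bear no resemblance to $f$ away from $y=\bar x$.

### 1.3. Outline

Section 2 fixes the notation, and Section 3 proves the two upper bounds. Section 4 derives an inequality that holds for every submodular relaxation. It is applied to polynomials of fixed degree in Section 5 and to Lipschitz functions in Section 6. Section 7 discusses what remains open.

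## 2. Submodular and bisubmodular relaxations

The *state* of variable $i$ at a point $(x,y)$ is $(x_i,y_i)$. The states $(1,0)$ and $(0,1)$ are the *labels* 1 and 0. We write $\bot=(0,0)$ and $\top=(1,1)$, and use the same symbols for a set of variables that all have that state. Let $\mathbf S^n$ consist of the points with no state $\top$.

For $u,v\in\mathbf S^n$, let $u\sqcup v$ be $u\vee v$ with every $\top$ replaced by $\bot$. A function $g$ on $\mathbf S^n$ is *bisubmodular* if $g(u\wedge v)+g(u\sqcup v)\le g(u)+g(v)$ for all $u,v$. It is a *bisubmodular relaxation* of $f$ if it also satisfies (A).

### 2.1. Problem formulation

The numbers $\beta_{\rm sub}(f)$ and $\beta_{\rm bi}(f)$ are the maxima of $\min g$ over the two classes of relaxations. Both are values of feasible and bounded linear programs.

A function satisfying (B) and (C) attains its minimum in $\mathbf S^n$ and is bisubmodular there [8,9]. Hence $\beta_{\rm sub}\le\beta_{\rm bi}\le f_{\min}$. The bound $g^*_{\rm GRD}$ of [8] is at most $\beta_{\rm sub}$. Since $f_{\min}-\beta_{\rm bi}$ can vanish, we compare the bounds through

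$$
\delta_{\rm sub}=f_{\max}-\beta_{\rm sub},\qquad \delta_{\rm bi}=f_{\max}-\beta_{\rm bi}.
$$

*Elementary facts.* A convex function of a linear form with non-negative coefficients is supermodular. The non-negative, non-decreasing supermodular functions are closed under products. Giving fixed labels to some variables of a submodular relaxation yields a submodular relaxation of the restricted function, so restriction cannot decrease $\beta_{\rm sub}$.

*Increments.* If variable $i$ has state $\bot$ at $w\in\mathbf S^n$, let $d_i^s(w)$ be the change in $g$ when $i$ receives the label $s$.

**Lemma 1** (Ando, Fujishige and Naitoh [2]; see also [9]). *A function $g:\mathbf S^n\to\mathbf R$ is bisubmodular if and only if*

*(a) no increment $d_i^s$ increases when another variable is labelled, and*

*(b) $d_i^0(w)+d_i^1(w)\ge0$ whenever these are defined.*

Condition (a) holds for the restriction of any submodular function on $\mathbf B^{2n}$, symmetric or not.

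### 2.2. Persistency

We need a slight extension of the usual persistency argument [8,9]. For $z\in\mathbf B^n$, put $f^z(x)=f(x\wedge\bar z)$.

**Lemma 2.** *Suppose that $\mathbf 0$ is the unique minimizer of $f$, and let $g$ be a submodular relaxation. Every minimizer of $g$ in $\mathbf S^n$ has the form $(\mathbf 0,\bar z)$, where*

$$
f(z)\le f(\mathbf 1)\qquad\text{and}\qquad\beta_{\rm sub}(f^z)=f(\mathbf 0).
$$

**Proof.** Let $u=(a,b)\in\mathbf S^n$ be a minimizer. By (C), so is $u'=(\bar b,\bar a)$. For every $w\in\mathbf B^{2n}$, submodularity gives

$$
g((w\vee u)\wedge u')\le g(w\vee u)\le g(w).
$$

The point on the left is $w$ overwritten by the labels of $u$. The choice $w=(\mathbf 0,\mathbf 1)$ gives $f(a)\le f(\mathbf 0)$, so $a=\mathbf 0$. Put $z=\bar b$. The choice $w=(\mathbf 1,\mathbf 0)$ gives $f(z)\le f(\mathbf 1)$. Finally, $g(x\wedge\bar z,\,y\vee z)$ is a submodular relaxation of $f^z$, and the same inequality bounds it below by $g(\mathbf 0,\mathbf 1)=f(\mathbf 0)$. $\square$

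**Definition 3.** A function $f$ is *separating* if it has a bisubmodular relaxation whose only minimizer is $(\mathbf 0,\mathbf 1)$, while every submodular relaxation has $(\mathbf 0,\mathbf 0)$ as its only minimizer in $\mathbf S^n$.

For a separating function, $\beta_{\rm bi}=f_{\min}$, so $\delta_{\rm bi}$ equals the range.

## 3. Upper bounds

### 3.1. Bounded range

The following relaxation lets $f$ fade out over about $\sqrt R$ levels of $\mathbf B^{2n}$.

**Theorem 4.** *If $f$ is 1-Lipschitz with range at most $R>0$, then $f_{\min}-\beta_{\rm sub}(f)\le(2\sqrt R+1)n$.*

**Proof.** Assume $f_{\min}=0$. Let $H=\lceil\sqrt R\rceil$ and $\psi(t)=(1-|t|/H)^+$ for $t\in\mathbf Z$, where $a^+=\max(a,0)$. Write $\psi''(t)=\psi(t+1)-2\psi(t)+\psi(t-1)$. Let $\phi$ be the even function with $\phi(0)=0$ and

$$
\phi''(t)=R\,\psi''(t)^++\psi(t+1)+\psi(t-1).
$$

The right-hand side is even and non-negative, and it sums to $2R/H+2H$. Thus $\phi(t)\le(R/H+H)|t|\le(2\sqrt R+1)|t|$. Define

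$$
g_0(x,y)=\psi(\tau)f(x)-\phi(\tau),\qquad\tau=|x|+|y|-n.
$$

Condition (A) holds. For (B), take a two-dimensional face of $\mathbf B^{2n}$ whose middle points have $\tau=t$. Let $a\in[0,R]$ be the average of $f(x)$ at those two points. At the top and bottom points, $f(x)\le a+1$. The mixed second difference of $\psi(\tau)f(x)$ on the face is therefore at most

$$
a\,\psi''(t)+\psi(t+1)+\psi(t-1)\le\phi''(t).
$$

So $g_0$ is submodular. The function $\frac12(g_0(x,y)+g_0(\bar y,\bar x))$ satisfies (A)–(C) and is at least $-(2\sqrt R+1)n$. $\square$

### 3.2. Bounded degree

Let $\Delta_if=f|_{x_i=1}-f|_{x_i=0}$, $\sigma_i=\max|\Delta_if|$ and $W=\sum_i\sigma_i$. Functions are identified with their multilinear polynomials.

**Lemma 5.** *If $f$ has degree at most $m$, where $m\ge1$, then $W\le(4m^2+1)\,\delta_{\rm bi}(f)$.*

**Proof.** Let $g$ be an optimal bisubmodular relaxation. Suppose that $i$ is unlabelled at $w\in\mathbf S^n$ and that $x$ agrees with the labels of $w$. Let $v$ be $(x,\bar x)$ with the label of $i$ removed. By Lemma 1,

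$$
d_i^1(w)\ge d_i^1(v)\ge\tfrac12\big(d_i^1(v)-d_i^0(v)\big)=\tfrac12\Delta_if(x).
$$

Likewise $d_i^0(w)\ge-\frac12\Delta_if(x)$. So for any $x,x'$ that agree with the labels of $w$,

$$
\tfrac12\big(d_i^0(w)+d_i^1(w)\big)\ge\tfrac14|\Delta_if(x)-\Delta_if(x')|.\tag{1}
$$

Start at $(\mathbf 0,\mathbf 0)$ and give each variable a uniformly random label at a uniformly random time in $[0,1]$, all independently. The total increase of $g$ is at most $\delta_{\rm bi}$.

Fix $i$, let $a$ maximize and $b$ minimize $\Delta_if$, and put $o_i=\Delta_if(a)-\Delta_if(b)$. Given that $i$ is labelled at time $1-\rho$, each other variable is still unlabelled with probability $\rho$. Complete the current labels by $a$ to get $x$, and by $b$ to get $x'$. The conditional expectation of $\Delta_if(x)-\Delta_if(x')$ is

$$
\pi(\rho)=\Delta_if\big(\rho a+\tfrac{1-\rho}2\mathbf 1\big)-\Delta_if\big(\rho b+\tfrac{1-\rho}2\mathbf 1\big),
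$$

a polynomial of degree less than $m$ with $\pi(1)=o_i$.

The Legendre polynomials $\Lambda_j$ on $[0,1]$ are orthogonal, with $\int_0^1\Lambda_j^2=1/(2j+1)$ and $|\Lambda_j|\le\Lambda_j(1)=1$. Hence

$$
o_i=\sum_{j<m}(2j+1)\int_0^1\pi\Lambda_j\le m^2\int_0^1|\pi|.
$$

By (1), labelling $i$ increases $g$ by at least $o_i/(4m^2)$ in expectation. Therefore $\sum_io_i\le4m^2\delta_{\rm bi}$.

Finally, set $x_i=1$ if $\max\Delta_if=\sigma_i$, and $x_i=0$ otherwise. On a shortest path from $\bar x$ to $x$, the step in direction $i$ increases $f$ by at least $\sigma_i-o_i$. Thus $W-\sum_io_i\le f_{\max}-f_{\min}\le\delta_{\rm bi}$. $\square$

**Theorem 6.** *If $f$ has degree at most $m$, where $m\ge1$, then $\delta_{\rm sub}(f)\le31m^2\sqrt n\;\delta_{\rm bi}(f)$.*

**Proof.** We may assume $W>0$. Replace each $x_i$ by the average of $\lfloor n\sigma_i/W\rfloor+1$ new variables. The resulting function $f'$ has at most $2n$ variables and is $(W/n)$-Lipschitz. It has the same minimum and maximum as $f$, so its range is at most $W$.

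Theorem 4, applied to $nf'/W$, gives a submodular relaxation of $f'$ with minimum at least $f_{\min}-6W\sqrt n$. Giving all copies of each variable the same state preserves (A)–(C) and yields a relaxation of $f$. Hence $\delta_{\rm sub}\le\delta_{\rm bi}+6W\sqrt n$, and Lemma 5 completes the proof. $\square$

The relaxation in Theorem 6 need not have degree $m$.

## 4. A lower bound for all submodular relaxations

### 4.1. Definition

Split $N=2Dk$ variables into blocks $U_1,\dots,U_D,V_1,\dots,V_D$ of size $k$. Fix words $c_{j,s}\in\mathbf B^k$ for $1\le j\le D$ and $s\in\mathbf B$. One may read $c_{j,s}$ as a pointer to block $j$ on the other side, carrying the bit $s$.

**Definition 7.** For $\theta\in[0,1]$, draw $X_\theta\in\mathbf B^N$ as follows. Choose a uniformly random perfect matching between the $U$-blocks and the $V$-blocks. Independently for each matched pair $(U_i,V_j)$, choose a uniform bit $s$, and a bit $s'$ that equals $s$ with probability $\theta$. Write $c_{j,s}$ on $U_i$ and $c_{i,s'}$ on $V_j$. Put

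$$
\Gamma(f)=\mathbb Ef(X_0)-\mathbb Ef(X_1).
$$

The functional $\Gamma$ is linear, and $|\Gamma(f)|\le2\max|f|$. It vanishes on functions of the $U$-blocks alone or of the $V$-blocks alone, and hence on linear functions. For a product $a(x_{U_i})\,b(x_{V_j})$, only matchings that pair $U_i$ with $V_j$ contribute, so

$$
\Gamma(ab)=-\frac1{2D}\big(a(c_{j,0})-a(c_{j,1})\big)\big(b(c_{i,0})-b(c_{i,1})\big).\tag{2}
$$

### 4.2. Main lemma

A Lipschitz function that distinguishes $X_0$ from $X_1$ well has no good submodular relaxation. To show this, we put about $\sqrt D$ random pairs of blocks into the states $\bot$ and $\top$. This changes a good relaxation only a little, but makes it nearly insensitive to $\theta$.

**Lemma 8.** *Let $D\ge3$ and let $f:\mathbf B^N\to\mathbf R$ be $L$-Lipschitz. Then*

$$
f_{\min}-\beta_{\rm sub}(f)\ge\frac{\sqrt D}6\,|\Gamma(f)|-2LN.
$$

**Proof.** Let $g$ be an optimal submodular relaxation. Put $\delta=\delta_{\rm sub}(f)$ and $\omega=2Lk+\delta/D$.

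*Step 1: removing labels.* Let $x\in\mathbf B^N$, and let $A\subseteq Z$ be sets of variables. Write $g_{x,Z}(A)$ for the value of $g$ with state $\top$ on $A$, state $\bot$ on $Z\setminus A$, and the labels of $x$ elsewhere. Put $\gamma(x,Z)=f(x)-g_{x,Z}(\emptyset)$. We claim that

$$
-\gamma(x,Z)\le g_{x,Z}(A)-f(x)\le\gamma(x,Z)+2L|Z|.\tag{3}
$$

Let $[u,v]$ denote the value of $g$ with state $u$ on $A$, state $v$ on $Z\setminus A$, and the labels of $x$ elsewhere. By (B) and (C),

$$
2[\top,\bot]=[\top,\bot]+[\bot,\top]\ge[\bot,\bot]+[\top,\top]=2[\bot,\bot].
$$

This is the left inequality. For either label $s$,

$$
2[s,\bot]=[s,\bot]+[s,\top]\le[s,0]+[s,1]\le2f(x)+2L|Z|.
$$

Together with $[\top,\bot]+[\bot,\bot]\le[0,\bot]+[1,\bot]$, this gives the right inequality.

The set function $\gamma(x,\cdot)$ is supermodular, vanishes at $\emptyset$, and is at most $\delta$. Fix $x$ and a matching, and let $Z$ be the union of $h$ uniformly chosen matched pairs. By supermodularity, $\mathbb E\gamma(x,Z)$ is convex in $h$. Hence, for $0\le h\le D$,

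$$
\mathbb E\gamma(x,Z)\le h\delta/D,\qquad\mathbb E\big[\gamma(x,Z)+L|Z|\big]\le h\omega.\tag{4}
$$

*Step 2: interpolation.* Let $h=\lfloor\sqrt{2D}\rfloor\le D-1$. Draw $X_\theta$, and let $Z$ be the union of $h$ random pairs of its matching. Choose $a,b$ independently and uniformly from $\{0,\dots,h\}$. Let $A$ consist of $a$ random $U$-blocks and $b$ random $V$-blocks of $Z$. Define

$$
\Phi(\theta)=\mathbb E\,g_{X_\theta,Z}(A).
$$

By (3) and (4), $\Phi(\theta)-\mathbb Ef(X_\theta)$ lies in $[-h\delta/D,\ h\delta/D+4Lkh]$, an interval of length $2h\omega$. Thus

$$
|\Gamma(f)|\le2h\omega+|\Phi(1)-\Phi(0)|.\tag{5}
$$

Mark a uniformly random matched pair $(U_i,V_j)$ outside $Z$. Let $G(u,v)$ be the value of $g$ when the marked blocks are given the states $u,v\in\mathbf B^{2k}$ and all other blocks are as in $\Phi$. Identify a word $c$ with $(c,\bar c)$. Given the matching, the $D-h$ pairs outside $Z$ receive their words independently. Differentiation therefore gives

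$$
\Phi'(\theta)=(D-h)\,\mathbb E\,\Xi,\qquad\Xi=\tfrac12\sum_{s,s'\in\mathbf B}(-1)^{s+s'}G(c_{j,s},c_{i,s'}).
$$

By submodularity,

$$
J(u,v)=G(u,\bot)+G(\bot,v)-G(u,v)-G(\bot,\bot)
$$

is non-decreasing in each argument. It thus lies between $0$ and $I=J(\top,\top)$. Replacing $G$ by $-J$ does not change $\Xi$, so $|\Xi|\le I$.

*Step 3: telescoping.* Let $Z^+=Z\cup U_i\cup V_j$. Condition on the matched pairs outside $Z^+$ and on their words. This determines $Z^+$ and the set function $g_{X_\theta,Z^+}$. The quantity $I$ then depends only on $(i,j,A)$, and not on the words or the other matched pairs inside $Z^+$.

The matching inside $Z^+$ is still uniform. Hence $U_i$ and $V_j$ are independent and uniform among the $h+1$ blocks on their sides of $Z^+$. So $(i,j,A)$ can be generated as follows. Order both sides of $Z^+$ at random, choose $a,b$ as before, put the first $a$ and the first $b$ blocks in $A$, and mark the next block on each side.

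Fix the two orders. For $0\le a,b\le h+1$, let $T(a,b)$ be the value of $g_{X_\theta,Z^+}$ on the first $a$ $U$-blocks and the first $b$ $V$-blocks. Then

$$
I=T(a+1,b)+T(a,b+1)-T(a+1,b+1)-T(a,b).
$$

Its average over $0\le a,b\le h$ is

$$
\frac{T(h+1,0)+T(0,h+1)-T(h+1,h+1)-T(0,0)}{(h+1)^2}.
$$

The numerator is at most twice the range of $g_{X_\theta,Z^+}$. By (3), that range is at most $2(\gamma(X_\theta,Z^+)+L|Z^+|)$. Removing the conditioning and applying (4) with $h+1$ pairs gives $\mathbb EI\le4\omega/(h+1)$. Now (5) yields

$$
|\Gamma(f)|\le2h\omega+\frac{4D\omega}{h+1}\le6\sqrt D\,\omega.
$$

Since $\delta=D\omega-LN$ and the range of $f$ is at most $LN$, the lemma follows. $\square$

### 4.3. Selectors

We next build functions with large $\Gamma$ that are easy to relax on $\mathbf S^N$.

**Definition 9.** A *$(k,D,\lambda)$-selector* consists of words $c_{j,s}\in\mathbf B^k$ and non-negative, non-decreasing supermodular functions $p_{j,s}$ on $\mathbf B^{2k}$, for $1\le j\le D$ and $s\in\mathbf B$, with two properties.

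1. Each $p_{j,s}$ is at most 1 on $\mathbf S^k$, equals 1 at $c_{j,s}$, and is at most $1/2$ at $c_{j,1-s}$.
2. Labelling one more variable of a point in $\mathbf S^k$ increases $\sum_{j,s}p_{j,s}$ by at most $\lambda/k$.

Given a selector, define for $w\in\mathbf B^{2N}$ and $x\in\mathbf B^N$

$$
P(w)=\frac k\lambda\sum_{i,j,s}p_{j,s}(w_{U_i})\,p_{i,s}(w_{V_j}),\qquad F(x)=P(x,\bar x).\tag{6}
$$

**Lemma 10.** *The function $P$ is non-negative, non-decreasing and supermodular, and its increments on $\mathbf S^N$ lie in $[0,1]$. The function $F$ is 1-Lipschitz, and $\Gamma(-F)\ge N/(8\lambda)$.*

**Proof.** The first three properties are preserved by sums and products. Labelling a variable of $U_i$ changes only the factors $p_{j,s}(w_{U_i})$. Their increments are non-negative and sum to at most $\lambda/k$, and the other factors are at most 1. The same holds for $V_j$, which proves the bound on the increments.

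Two neighbouring points of $\mathbf B^N$ arise by labelling the last variable of one point of $\mathbf S^N$, so $F$ is 1-Lipschitz. By (2) and property 1, each of the $2D^2$ products in (6) has $\Gamma\le-1/(8D)$. Hence $\Gamma(-F)\ge kD/(4\lambda)=N/(8\lambda)$. $\square$

The selectors below use the affine functions

$$
\ell_c(x,y)=\tfrac2k\,(c\cdot x+\bar c\cdot y)-1,\qquad c\in\mathbf B^k.
$$

Note that $\ell_c(x,\bar x)=\frac1k\sum_l(-1)^{c_l+x_l}=-\ell_{\bar c}(x,\bar x)$.

## 5. Polynomials of fixed degree

The exponent $1/2$ in Theorem 6 cannot be replaced by a smaller one that works for all fixed degrees.

**Theorem 11.** *Let $m\ge8$ be divisible by four. There is a constant $\kappa_m>0$ such that, for all sufficiently large $n$, some separating function $f:\mathbf B^n\to\mathbf R$ of degree at most $m$ satisfies*

$$
f_{\min}-\beta_{\rm sub}(f)\ge\kappa_m\,n^{1/2-2/m}\,(f_{\max}-f_{\min}).
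$$

**Proof.** Write $m=4t+4$ and $q=2t+2$.

*The selector.* Let $k=2^r-1$ with $r$ large, and index the positions of a block by the non-zero elements $\xi$ of $\mathrm{GF}(2^r)$. For $a\in\mathrm{GF}(2^r)^t$, take the word

$$
c_a(\xi)=\operatorname{Tr}\big(a_1\xi+a_2\xi^3+\dots+a_t\xi^{2t-1}\big).
$$

These words form the dual BCH code. For uniform $a$, any $2t$ of their bits are independent and uniform [1]. Pair $a$ with $a+(1,0,\dots,0)$, and call the resulting $D=2^{rt-1}$ pairs of words $(c_{j,0},c_{j,1})$. To each word $c$ assign

$$
p_c=(\ell_c^+)^q+(\ell_{\bar c}^+)^q.
$$

This function is non-negative, non-decreasing and supermodular. It equals $\ell_c^q$ at fully labelled points, so it is at most 1 on $\mathbf S^k$ and equals 1 at $c$. Paired words differ in $(k+1)/2$ positions, so its value at the partner of $c$ is $k^{-q}\le1/2$.

Labelling a variable raises one of $\ell_c,\ell_{\bar c}$ by $2/k$. The new value is at most $|\ell_c(x,\bar x)|$, where $x$ is any fixed completion of the new labels. Since $q-1\ge2t$, the increase of $\sum_cp_c$ is at most

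$$
\frac{2q}k\sum_a\ell_{c_a}(x,\bar x)^{2t}\le\frac mk\,(k+1)^t\,\frac{(2t-1)!!}{k^t}\le\frac{m(4t)^t}k.
$$

The first inequality uses $2t$-wise independence and the bound $(2t-1)!!\,k^t$ on the $2t$-th moment of a sum of $k$ independent signs.

We therefore have a selector with $\lambda=m(4t)^t$. Its function $F$ has degree at most $2q=m$. Choose the largest $r$ for which $N=k2^{rt}\le n$. Then $n/N\le3\cdot2^t$ and $2D\ge N^{1-4/m}$.

*The function.* Let $P$ and $F$ act on the first $N$ variables. With $\mu=320\lambda/N$, put

$$
f(x)=4|x|-F(x)+\mu|x||\bar x|,
$$

$$
g(x,y)=\big(3|x|+|\bar y|-P(x,y)\big)+\tfrac\mu2\big(|x||\bar x|+|y||\bar y|\big).
$$

Then (A) holds, and $f$ is $L$-Lipschitz with $L=5+\mu n=O_m(1)$.

The first bracket of $g$ is submodular. By Lemma 10, its increments on $\mathbf S^n$ satisfy $d_i^1\in[2,3]$ and $d_i^0\in[-2,-1]$. It is thus bisubmodular by Lemma 1, and its only minimizer in $\mathbf S^n$ is $(\mathbf 0,\mathbf 1)$. The second bracket satisfies (B) and (C), is non-negative, and vanishes at $(\mathbf 0,\mathbf 1)$. So $g$, restricted to $\mathbf S^n$, is a bisubmodular relaxation whose only minimizer is $(\mathbf 0,\mathbf 1)$.

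*The gap.* Let $z\in\mathbf B^n$ have $|z|\le N/(64\lambda)$, and let $f_0$ be $f^z$ with the last $n-N$ variables set to zero. Up to a linear function,

$$
f_0(x)=-F(x\wedge\bar z)-\mu|x\wedge\bar z|^2.
$$

The first term differs from $-F$ by at most $|z|$. By (2), $|\Gamma(|x\wedge\bar z|^2)|\le Dk^2$. As $\mu Dk^2=80\lambda N/D$, for large $n$ we get

$$
\Gamma(f_0)\ge\frac N{8\lambda}-\frac N{32\lambda}-\frac{80\lambda N}D\ge\frac N{16\lambda}.
$$

The minimum of $f_0$ is $f(\mathbf 0)$. For large $n$, Lemma 8 gives

$$
\beta_{\rm sub}(f^z)\le\beta_{\rm sub}(f_0)\le f(\mathbf 0)-\frac{N\sqrt D}{100\lambda}.\tag{7}
$$

The range of $f$ is at most $Ln=O_m(N)$. Taking $z=\mathbf 0$ proves the stated inequality.

*No labels.* Suppose that a submodular relaxation has a non-zero minimizer in $\mathbf S^n$. By Lemma 2, it is $(\mathbf 0,\bar z)$ with $z\ne\mathbf 1$, $f(z)\le f(\mathbf 1)$ and $\beta_{\rm sub}(f^z)=f(\mathbf 0)$. Since $4|x|-F$ is 5-Lipschitz, $\mu|z||\bar z|\le5|\bar z|$. Hence $|z|\le N/(64\lambda)$, which contradicts (7). $\square$

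## 6. Lipschitz functions

Without a restriction on the degree, blocks of logarithmic size suffice. We can also combine many copies of (6) in such a way that their gaps add up while the range stays small.

**Theorem 12.** *There are absolute constants $\kappa>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le R\le n$, some separating 1-Lipschitz function $f:\mathbf B^n\to[0,R]$ satisfies*

$$
f_{\min}-\beta_{\rm sub}(f)\ge\kappa\,n\sqrt{R/\log(2R)}.
$$

**Proof.** It is enough to treat $R\ge n_0$, for a sufficiently large constant $n_0$. Smaller $R$ follow by scaling down the example for $R=n_0$.

*The selector.* Given $D$, let $k=\lceil8\ln(2D+1)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. A greedy choice starting from $\mathbf 0$ therefore gives $2D+1$ words at pairwise distances greater than $k/4$. Use the non-zero words as the $c_{j,s}$, and put

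$$
p_c=(4\ell_c-3)^+.
$$

At a point of $\mathbf S^k$, $p_c$ is positive only if more than $7k/8$ labels agree with $c$. So at most one $p_c$ is positive there, and we have a $(k,D,8)$-selector. Every $p_c$ vanishes at the zero word. Thus $P(\mathbf 0,\mathbf 1)=0$ and $0\le F\le N$.

Choose the largest $D$ with $N=2Dk\le2^{-18}R$, so that $D=\Theta(R/\log R)$. Put $K=512N<n$ and $M=\lfloor n/N\rfloor\ge2^{18}$.

*The function.* Take $M$ disjoint groups of $N$ variables, and let $Q$ be the sum of one copy of $P$ on each group. Write $b=|\bar y|$. Since $Q(\mathbf 0,y)=0$, Lemma 10 gives

$$
0\le Q(x,y)\le|x|\le b\qquad\text{on }\mathbf S^n.\tag{8}
$$

Let $\tilde Q=(1-b/K)^+Q$. It is a product of non-negative, non-decreasing supermodular functions of $(x,y)$.

Consider an increment of $\tilde Q$ at a point of $\mathbf S^n$. If $b>K$, it is zero. If $b\le K$, it lies in $[0,1]$. For the label 1 this holds because $b$ does not change. For the label 0, $b$ decreases by one, and (8) bounds the increment by $(1-b/K)+(b-1)/K\le1$. Define

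$$
g(x,y)=\Big(3\min(|x|,K)+\min(b,K)-\tilde Q(x,y)\Big)-\tfrac12\Big(\prod_ix_i+\prod_i\bar y_i\Big),
$$

and let $f(x)=g(x,\bar x)$.

The first bracket is submodular. At a point of $\mathbf S^n$ where $i$ is unlabelled, $|x|<b$. If $b\le K$, the increments of this bracket satisfy $d_i^0+d_i^1\ge3-1-2=0$. If $b>K$, both increments are non-negative. The remaining term, with its sign, satisfies (B) and (C). So $g$ is bisubmodular on $\mathbf S^n$ by Lemma 1.

By (8), $\tilde Q\le\min(|x|,K)$ on $\mathbf S^n$. Hence $g\ge\min(b,K)$ there when $b<n$, and $g\ge K-1$ when $b=n$. The only minimizer in $\mathbf S^n$ is therefore $(\mathbf 0,\mathbf 1)$, with value 0. Moreover,

$$
f(x)=4\min(|x|,K)-\tilde Q(x,\bar x)-\prod_ix_i
$$

is 5-Lipschitz with values in $[0,4K]$.

*One group.* Let $z\in\mathbf B^n$ have at most $N/512$ ones in some group. Let $f_0$ be $f^z$ with all variables outside that group set to zero. With $x'=x\wedge\bar z$,

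$$
f_0(x)=4|x'|-(1-|x'|/K)F(x').
$$

This differs from $4|x'|-F(x)$ by at most $N^2/K+N/512=N/256$. Thus $\Gamma(f_0)\ge N/64-N/128=N/128$. The minimum of $f_0$ is 0, so for large $n_0$ Lemma 8 gives

$$
\beta_{\rm sub}(f^z)\le\beta_{\rm sub}(f_0)\le-\frac{N\sqrt D}{768}+10N\le-\frac{N\sqrt D}{800}.\tag{9}
$$

*The gap.* Let $G$ be any submodular relaxation of $f$. Restrict it to group $l$ by labelling all other variables 0. Apply (9) with $z=\mathbf 0$, and apply Lemma 2 to the restriction. We obtain a point $w_l=(\mathbf 0,y^l)$ with $G(w_l)\le-N\sqrt D/800$, where all zeros of $y^l$ lie in group $l$.

The groups are disjoint, so $(w_1\wedge\dots\wedge w_{l-1})\vee w_l=(\mathbf 0,\mathbf 1)$, where $G$ vanishes. By submodularity and induction,

$$
G(w_1\wedge\dots\wedge w_M)\le\sum_lG(w_l)\le-\frac{n\sqrt D}{1600}.
$$

*No labels.* Suppose that $G$ has a non-zero minimizer in $\mathbf S^n$. Lemma 2 gives $z\ne\mathbf 1$ with $f(z)\le f(\mathbf 1)=4K-1$ and $\beta_{\rm sub}(f^z)=0$. Since $f(x)=4K$ for $K\le|x|<n$, we have $|z|<K$. Some group then contains at most $K/M\le N/512$ ones of $z$, which contradicts (9).

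The function $f/5$ has all the required properties. $\square$

**Corollary 13.** *The supremum of $\delta_{\rm sub}(f)/\delta_{\rm bi}(f)$ over non-constant functions of $n$ variables is $\Theta(n)$.*

**Proof.** Scale $f$ to have range 1. It is then 1-Lipschitz, with $\delta_{\rm bi}\ge1$, and Theorem 4 gives $\delta_{\rm sub}\le3n+1$. Theorem 12 with $R=1$ gives the lower bound. $\square$

## 7. Concluding discussion

*Scope.* The lower bounds use only (A)–(C). They apply to every recognizable family, set of generators and heuristic in the framework of [8], and also to relaxations that graph cuts cannot express. They do not cover reductions that guarantee only $g(x,\bar x)\le f(x)$. The examples are easy to minimize, so the obstruction lies in the class of relaxations and needs no complexity assumption. The constants are large, and we have not tried to optimize them.

*Open problems.* Theorems 4 and 12 differ by a factor of order $\sqrt{\log2R}$, and Theorems 6 and 11 by a factor of order $n^{2/m}$. We do not know whether $\delta_{\rm sub}/\delta_{\rm bi}$ is bounded in degrees three to seven.

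*Summary.* With arbitrary submodular relaxations, the worst-case gap for 1-Lipschitz functions of range $R\ge1$ is $n\sqrt R$ up to a logarithmic factor. In the worst case, bisubmodular relaxations improve the bound by a factor $\Theta(n)$. In fixed degree $m\ge8$, the worst-case improvement is polynomial in $n$, with an exponent that tends to $1/2$ as $m$ grows.

## References

[1] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986) 567–583.

[2] K. Ando, S. Fujishige, T. Naitoh, A characterization of bisubmodular functions, Discrete Math. 148 (1996) 299–303.

[3] B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in: IEEE Symp. Foundations of Computer Science, 2011.

[4] C. Eur, A. Fink, M. Larson, H. Spink, Signed permutohedra, delta-matroids, and beyond, Proc. London Math. Soc. 128 (2024).

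[5] S. Fujishige, S. Iwata, Bisubmodular function minimization, SIAM J. Discrete Math. 19 (2006) 1065–1073.

[6] P.L. Hammer, P. Hansen, B. Simeone, Roof duality, complementation and persistency in quadratic 0–1 optimization, Math. Program. 28 (1984) 121–155.

[7] Y. Iwata, M. Wahlström, Y. Yoshida, Half-integrality, LP-branching, and FPT algorithms, SIAM J. Comput. 45 (2016) 1377–1411.

[8] F. Kahl, P. Strandmark, Generalized roof duality, Discrete Appl. Math. 160 (2012) 2419–2434.

[9] V. Kolmogorov, Generalized roof duality and bisubmodular functions, Discrete Appl. Math. 160 (2012) 416–426; arXiv:1005.2305.

[10] A. Montanari, Estimating random variables from random sparse observations, European Trans. Telecommun. 19 (2008) 385–403.

[11] M. Narasimhan, J. Bilmes, A submodular-supermodular procedure with applications to discriminative structure learning, in: Conf. Uncertainty in Artificial Intelligence, 2005.

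[12] M. Pawłowski, T. Paterek, D. Kaszlikowski, V. Scarani, A. Winter, M. Żukowski, Information causality as a physical principle, Nature 461 (2009) 1101–1104.

[13] T. Windheuser, H. Ishikawa, D. Cremers, Generalized roof duality for multi-label optimization: optimal lower bounds and persistency, in: European Conf. Computer Vision, 2012.
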